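# A Syntactic Soundness Proof for Refinement with Ghost Locks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refinement logic of Bílý, Matheja, and Müller stores the state of an abstract transition system under a ghost lock and reasons about it in concurrent separation logic. Its main theorem is trace inclusion: every finite trace of a verified, continuously initialized program is a trace of the stutter-invariant abstract model. The existing proof builds on the soundness of concurrent separation logic and adds a generalized step-indexed safety predicate and three inductions over derivations.

We give a self-contained proof in which derivability itself is the invariant. One preservation lemma does the work, and no semantics of triples is needed. Read literally, the original rules make the theorem false, as we show by counterexamples. We therefore prove it with corrected conditions on variables, permissions, re-declared locks, and atomic blocks. In particular, parallel branches may not assign to variables of the lock invariants in their environment, and atomic blocks may not acquire outer locks. Every proof rule is retained.

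## 1 Introduction

A refinement proof transfers the safety properties of an abstract model to an implementation. Bílý, Matheja, and Müller [4] carry out such proofs inside concurrent separation logic (CSL) [6, 10]. The variables of the model become heap cells, and a *ghost lock* owns a share of each. An `Init` block declares this lock and checks the model's initial condition. An atomic `Next` block acquires it and checks the model's transition relation. The main theorem of [4] (Thm. 3) says that a derivation for a program of the form $C_1;\mathtt{Init}\{C_2\}$, with no `Init` in $C_1$, guarantees trace inclusion.

The proof in [4] is semantic. It generalizes Vafeiadis's step-indexed safety predicate [13] and uses it to define two notions of valid triple. One induction over derivations extends the soundness of CSL to the new rules. A second establishes the stronger notion of validity, and a third handles the scope of the ghost lock. The safety predicate is then unfolded along an execution. Most cases of these inductions are referred to the proof in [13].

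In this paper we prove trace inclusion directly, without defining validity and without importing any soundness theorem.

*Approach.* We use subject reduction [14], as Chlipala does for a simpler CSL [8]: after each step, the remaining command again has a derivation whose precondition holds. The ghost lock is never held between steps, so its share of the heap is present before and after every step. A step other than `Next` cannot change the abstract state recorded there, and a `Next` step changes it as the premise of its rule allows. Refinement therefore comes out of the same induction.

*Contributions.*

- We prove trace inclusion from one preservation lemma (Sec. 4). We keep the hypotheses of [4]: a stutter-invariant model, a ghost lock invariant that owns a share of every model variable, and a continuously initialized program. The proof covers all twenty rules, including the conjunction rule, fractional permissions, and scoped locks.
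- We show that the theorem fails for the definitions exactly as printed in [4] (App. A). Our theorem is for the logic with the corrections (C1)–(C5) of Sec. 3.5.

## 2 Overview

Consider a model that may print only zeros, and let the ghost lock invariant $G$ own the output stream. An ordinary lock $L$ has the invariant $p\mapsto 0$. Inside an `Init` block, the thread $T=\mathtt{Next}\{\mathtt{print}(0)\}$ runs next to a critical region. One execution begins as follows.

| Remaining command | Precondition | Invariants of free locks |
|---|---|---|
| $T\parallel \mathtt{with}\ L\ \mathtt{when\ true}\ \{[p]:=1;[p]:=0\}$ | $\mathtt{emp}$ | $G * p\mapsto 0$ |
| $T\parallel \mathtt{within}\ L\ \{[p]:=1;[p]:=0\}$ | $p\mapsto 0$ | $G$ |
| $T\parallel \mathtt{within}\ L\ \{\mathtt{skip};[p]:=0\}$ | $p\mapsto 1$ | $G$ |
| $\mathtt{skip}\parallel \mathtt{within}\ L\ \{\mathtt{skip};[p]:=0\}$ | $p\mapsto 1$ | $G$ |

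Once we add a proof rule for `within`, every command in the table has a derivation from the precondition beside it. In every row, the heap satisfies the separating conjunction of the last two columns. This is our invariant.

The assertion $G$ never leaves the last column. The write to $p$ changes only the part of the heap described by the precondition, so the model stutters. The step of $T$ borrows $G$ and returns it, and the premise of (Next) says that the change is a transition of the model.

## 3 Preliminaries: The Refinement Logic

This section recalls the setting of [4]. Our corrections are listed at its end.

### 3.1 Programming Language

Commands are given by

$$
\begin{aligned}
C ::={}& \mathtt{skip}\mid x:=E\mid x:=[E]\mid [E]:=E\mid x:=\mathtt{new}(E)\mid \mathtt{free}(E)\mid \mathtt{print}(E)\\
\mid{}& C;C\mid \mathtt{if}\ E\ \{C\}\ \mathtt{else}\ \{C\}\mid \mathtt{while}\ E\ \{C\}\mid C\parallel C\\
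\mid{}& \mathtt{lock}\ L\ \{C\}\mid \mathtt{with}\ L\ \mathtt{when}\ E\ \{C\}\mid \mathtt{within}\ L\ \{C\}\mid \mathtt{Init}\{C\}\mid \mathtt{Next}\{C\}.
\end{aligned}
$$

There are two ghost locks, $\mathcal G$ and $\mathcal I$. All other locks are *ordinary*. A *program* is a command that contains no `within` and mentions no ghost lock. A program is *continuously initialized* if it has the form $C_1;\mathtt{Init}\{C_2\}$ with no `Init` in $C_1$.

We write $\mathrm{FV}(C)$ for the variables occurring in $C$ and $\mathrm{Mod}(C)$ for those it assigns to. The set $\mathrm{locked}(C)$ of locks *held* by $C$ consists of all $L$ such that $\mathtt{within}\ L$ occurs in $C$.

### 3.2 Program States and Abstract Models

A *stack* $s$ maps variables to values. A *heap* $h$ is a finite partial map from addresses to pairs of a permission in $(0,1]$ and a value [5]. The sum $h_1\oplus h_2$ adds permissions. It is defined if the values agree on common addresses and no permission exceeds $1$. This operation is associative, commutative, and cancellative. We call $h_1$ a *part* of $h_1\oplus h_2$. The letter $H$ denotes heaps in which all permissions are $1$.

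We fix an abstract transition system $\mathit{ATS}$, given by heap-independent formulas $\mathit{Init}(\vec x)$ and $\mathit{Next}(\vec x,\vec x')$ over $k$-tuples of values. It is *stutter-invariant*: $\mathit{Next}(\vec v,\vec v)$ holds for all $\vec v$. A *path* is a finite sequence of tuples whose first element, if any, satisfies $\mathit{Init}$ and whose consecutive elements satisfy $\mathit{Next}$. Projecting each tuple of each path to its first component gives the set $\mathrm{Traces}(\mathit{ATS})$.

The model's variables are stored at distinct *ghost addresses* $a_1,\dots,a_k$, where $a_1$ holds the output stream. Let $\sigma(h)$ be the tuple of their values in $h$, with $\bot$ for a missing address. Neither $\mathit{Init}$ nor $\mathit{Next}$ holds of a tuple containing $\bot$. If a part $h$ of $H$ contains all ghost addresses, then $\sigma(h)=\sigma(H)$.

### 3.3 Operational Semantics

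A step $(C,s,H)\to(C',s',H')$ is of one of four kinds.

1. *Primitive steps.* Assignment, read, write, allocation, and deallocation have their usual effect and lead to `skip`. So does $\mathtt{print}(E)$, which appends the value of $E$ to the sequence at $a_1$. Allocation picks an address outside $\mathrm{dom}(H)$. The other heap operations need their address to be in $\mathrm{dom}(H)$.

2. *Atomic steps.* If $D$ is atomic and $(D,s,H)\to^*(\mathtt{skip},s',H')$, then $(\mathtt{Next}\{D\},s,H)\to(\mathtt{skip},s',H')$.

3. *Administrative steps* leave $s$ and $H$ unchanged.
   - A conditional steps to the branch selected by its guard, and $\mathtt{skip};D$ steps to $D$.
   - $W=\mathtt{while}\ E\ \{D\}$ steps to $\mathtt{if}\ E\ \{D;W\}\ \mathtt{else}\ \{\mathtt{skip}\}$.
   - $\mathtt{Init}\{D\}$ steps to $\mathtt{lock}\ \mathcal G\ \{D\}$.
   - $\mathtt{with}\ L\ \mathtt{when}\ E\ \{D\}$ steps to $\mathtt{within}\ L\ \{D\}$ if $E$ is true.
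   - $\mathtt{skip}\parallel\mathtt{skip}$, $\mathtt{lock}\ L\ \{\mathtt{skip}\}$, and $\mathtt{within}\ L\ \{\mathtt{skip}\}$ step to `skip`.

4. *Context steps.* A step of $D$ induces a step of $D;C_2$, of $\mathtt{lock}\ L\ \{D\}$, and of $\mathtt{within}\ L\ \{D\}$. It also induces a step of $D\parallel C_2$ and of $C_1\parallel D$, provided that the two branches hold disjoint sets of locks afterwards.

Some configurations can also step to a terminal configuration `abort`. We never need to know which.

A configuration $(C,s,H)$ is *initialized* if $\mathtt{lock}\ \mathcal G$ occurs in $C$. The *trace* of a finite execution lists the value at $a_1$ in each of its initialized configurations. For a set $\mathbf I$ of configurations, $\mathrm{Traces}(\mathbf I)$ consists of the traces of all finite executions starting in $\mathbf I$.

Call a command *well-formed* if

- its `with` and `within` blocks use only ordinary locks,
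- no `within` occurs to the right of a semicolon or inside `if`, `while`, `with`, `Init`, or `Next`, and
- the two branches of each parallel composition hold disjoint sets of locks.

Programs are well-formed, and so are subcommands of well-formed commands. Inspection of the four kinds of step gives the following facts about any step $(C,s,H)\to(C',s',H')$.

- **(O1)** The stacks $s$ and $s'$ agree outside $\mathrm{Mod}(C)$. Passing from $C$ to $C'$ preserves well-formedness and does not increase $\mathrm{FV}$, $\mathrm{Mod}$, or the nesting depth of `Next` blocks.
- **(O2)** If $x\notin \mathrm{FV}(C)$, then $(C,s[x:=v],H)\to(C',s'[x:=v],H')$ for every $v$.

### 3.4 Assertions

Assertions are those of classical separation logic. Boolean expressions do not constrain the heap. The assertion $E\overset{\rho}{\mapsto}E'$ describes exactly one cell, with permission $\rho$, and we omit $\rho$ when it is $1$. We write $E\mapsto\_$ for $\exists y.\,E\mapsto y$.

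An assertion is *precise* if, for each stack, every heap has at most one part satisfying it. A finite separating conjunction of precise assertions is precise, since each conjunct determines its own part.

For a heap $f$, we write $s,H\models A*f$ if $H=h\oplus f$ for some $h$ with $s,h\models A$.

### 3.5 Proof System

A *lock environment* $\Gamma$ is a finite multiset of bindings $L:R$ of locks to invariants. The set $\mathrm{FV}(\Gamma)$ collects the free variables of all these invariants, and $\llbracket\Gamma\rrbracket$ is their separating conjunction. The *initial configurations* are

$$\mathbf I(C,P,\Gamma)=\{(C,s,H)\mid s,H\models P*\llbracket\Gamma\rrbracket*f\text{ for some heap }f\}.$$

**Assumption 1** ([4]). For each binding $\mathcal G:G$ there is a $\rho>0$ such that every heap satisfying $G$ has permission at least $\rho$ for every ghost address.

With this $\rho$ and fresh variables $\vec y$, put

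$$\mathit{state}(\vec y)=a_1\overset{\rho}{\mapsto}y_1*\dots*a_k\overset{\rho}{\mapsto}y_k*\mathtt{true},\qquad G\langle\varphi\rangle=\exists\vec y.\ \mathit{state}(\vec y)\wedge\varphi(\vec y)\wedge G.$$

On a heap $h$ satisfying $G$, the assertion $\mathit{state}(\vec y)$ says that $\sigma(h)=\vec y$. So $G\langle\varphi\rangle$ says that $G$ holds and $\sigma(h)$ satisfies $\varphi$.

Judgments have the form $\Gamma\vdash\{P\}\,C\,\{Q\}$. In the rules below, a triple written without an environment has environment $\Gamma$.

| Rule | Premises and side conditions | Conclusion |
|---|---|---|
| Skip | | $\{P\}\,\mathtt{skip}\,\{P\}$ |
| Assign | $x\notin\mathrm{FV}(\Gamma)$ | $\{P[x/E]\}\,x:=E\,\{P\}$ |
| Read | $x\notin\mathrm{FV}(\Gamma,E,E')$ | $\{E\overset{\rho}{\mapsto}E'\}\,x:=[E]\,\{E\overset{\rho}{\mapsto}E'\wedge x=E'\}$ |
| Write | | $\{E\mapsto\_\}\,[E]:=E'\,\{E\mapsto E'\}$ |
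| Alloc | $x\notin\mathrm{FV}(\Gamma,E)$ | $\{\mathtt{emp}\}\,x:=\mathtt{new}(E)\,\{x\mapsto E\}$ |
| Free | $E$ is not a ghost address | $\{E\mapsto\_\}\,\mathtt{free}(E)\,\{\mathtt{emp}\}$ |
| Print | $\Gamma$ contains $\mathcal I:\mathtt{emp}$ | $\{a_1\mapsto E'\}\,\mathtt{print}(E)\,\{a_1\mapsto E'\mathbin{+\!\!+}E\}$ |
| Seq | $\{P\}\,C_1\,\{R\}$ and $\{R\}\,C_2\,\{Q\}$ | $\{P\}\,C_1;C_2\,\{Q\}$ |
| Cond | $\{P\wedge E\}\,C_1\,\{Q\}$ and $\{P\wedge\neg E\}\,C_2\,\{Q\}$ | $\{P\}\,\mathtt{if}\ E\ \{C_1\}\ \mathtt{else}\ \{C_2\}\,\{Q\}$ |
| While | $\{P\wedge E\}\,C\,\{P\}$ | $\{P\}\,\mathtt{while}\ E\ \{C\}\,\{P\wedge\neg E\}$ |
| Par | for $i=1,2$: $\{P_i\}\,C_i\,\{Q_i\}$ and $\mathrm{FV}(\Gamma,P_i,C_i,Q_i)\cap\mathrm{Mod}(C_{3-i})=\emptyset$ | $\{P_1*P_2\}\,C_1\parallel C_2\,\{Q_1*Q_2\}$ |
| Lock | $\Gamma,L:R\vdash\{P\}\,C\,\{Q\}$; $L$ ordinary | $\{R*P\}\,\mathtt{lock}\ L\ \{C\}\,\{R*Q\}$ |
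| With | $\{(P*R)\wedge E\}\,C\,\{Q*R\}$; $L$ ordinary | $\Gamma,L:R\vdash\{P\}\,\mathtt{with}\ L\ \mathtt{when}\ E\ \{C\}\,\{Q\}$ |
| Init | $\Gamma,\mathcal G:G,\mathcal I:\mathtt{emp}\vdash\{P\}\,C\,\{Q\}$ | $\{G\langle\mathit{Init}\rangle*P\}\,\mathtt{Init}\{C\}\,\{G*Q\}$ |
| Next | $\{(\mathit{state}(\vec o)\wedge G)*P\}\,C\,\{G\langle\mathit{Next}(\vec o,\cdot)\rangle*Q\}$; $C$ atomic; $\vec o$ fresh | $\Gamma,\mathcal G:G\vdash\{P\}\,\mathtt{Next}\{C\}\,\{Q\}$ |
| Frame | $\{P\}\,C\,\{Q\}$; $\mathrm{FV}(R)\cap\mathrm{Mod}(C)=\emptyset$ | $\{P*R\}\,C\,\{Q*R\}$ |
| Cons | $\{P_0\}\,C\,\{Q_0\}$; $P$ entails $P_0$; $Q_0$ entails $Q$ | $\{P\}\,C\,\{Q\}$ |
| Ex | $\{P\}\,C\,\{Q\}$; $x\notin\mathrm{FV}(\Gamma,C,Q)$ | $\{\exists x.\,P\}\,C\,\{Q\}$ |
| Conj | $\{P_i\}\,C\,\{Q_i\}$ for $i=1,2$; all invariants in $\Gamma$ precise | $\{P_1\wedge P_2\}\,C\,\{Q_1\wedge Q_2\}$ |
| Disj | $\{P_i\}\,C\,\{Q_i\}$ for $i=1,2$ | $\{P_1\vee P_2\}\,C\,\{Q_1\vee Q_2\}$ |

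These rules derive triples only for programs. We call the last five rules *structural*.

*Corrections.* We depart from the text of [4] in five places. App. A shows that the theorem fails without some correction in each of them. We do not claim that ours are the weakest possible.

- **(C1)** The side condition of (Par) includes $\Gamma$. This is in line with the proof of [13], on which [4] relies, whose Isabelle formalization does not allow variables owned by locks.
- **(C2)** The side condition of (Ex) includes $\Gamma$ and $Q$.
- **(C3)** Atomicity is left open in [4]. We require one property of it: the body in (Next) contains no `with` block for a lock bound in $\Gamma$.
- **(C4)** Permissions stored in heaps are positive, and the $\rho$ in $\mathit{state}$ is that of Assumption 1.
- **(C5)** If $\Gamma$ binds a lock more than once, all its bindings count in $\mathrm{FV}(\Gamma)$, in (Conj), and in $\mathbf I(C,P,\Gamma)$.

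We also correct evident misprints in the second premise of (Par), in the step of a right parallel branch, and in the definitions of precision, of $E\mapsto\_$, and of the empty separating conjunction. As in the proof in [4], the empty sequence counts as a path.

## 4 Methodology and Formalization

We first describe the shared state of a running command and extend the proof system to such commands. We then prove preservation and deduce trace inclusion.

### 4.1 Shared State

For an environment $\Delta$ and a command $C$, let $\llbracket\Delta\rrbracket_C$ be the separating conjunction of the invariants of all bindings in $\Delta$ whose lock is not in $\mathrm{locked}(C)$. If $C$ holds no lock, this is $\llbracket\Delta\rrbracket$.

A thread cannot rely on the invariant of a lock that another thread holds. We therefore work with a sub-multiset of $\Gamma$ that is large enough for the step at hand.

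**Definition 1.** An environment $\Delta\subseteq\Gamma$ *covers* a step from $C$ to $C'$ if it contains all bindings of $\Gamma$ for $\mathcal G$ and for the locks in $\mathrm{locked}(C)\cup\mathrm{locked}(C')$.

### 4.2 Proof Rules for Running Commands

We replace (Lock) by (Lock⁺) and add (Within):

$$
\frac{\Gamma,B\vdash\{P\}\,C\,\{Q\}}{\Gamma\vdash\{\llbracket B\rrbracket_C*P\}\ \mathtt{lock}\ L\ \{C\}\ \{\llbracket B\rrbracket*Q\}}\ \text{(Lock⁺)}
$$

$$
\frac{\Gamma\vdash\{P\}\,C\,\{Q*R\}}{\Gamma,L:R\vdash\{P*\llbracket\Gamma_L\rrbracket_C\}\ \mathtt{within}\ L\ \{C\}\ \{Q\}}\ \text{(Within)}
$$

In (Lock⁺), either $L$ is ordinary and $B=(L:R)$, or $L=\mathcal G$ and $B=(\mathcal G:G,\ \mathcal I:\mathtt{emp})$. In (Within), $L$ is ordinary and $\Gamma_L$ consists of the bindings of $L$ in $\Gamma$. It is empty unless $L$ was re-declared.

For programs, (Lock) is an instance of (Lock⁺). Hence every derivation of Sec. 3.5 is also a derivation in the extended system. In Sec. 4.3, $\vdash$ refers to the extended system.

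### 4.3 Preservation

**Lemma 1.** *If $\Gamma\vdash\{P\}\,\mathtt{skip}\,\{Q\}$, then $P$ entails $Q$.*

*Proof.* The derivation uses only (Skip) and structural rules. The claim holds for (Skip), and each structural rule preserves it. For (Ex), this uses $x\notin\mathrm{FV}(Q)$. ∎

**Lemma 2 (Preservation).** *Let $C$ be well-formed and $\Gamma\vdash\{P\}\,C\,\{Q\}$. Let $\Delta\subseteq\Gamma$ cover a step $(C,s,H)\to(C',s',H')$, and let $f$ be a heap with*

$$s,H\models P*\llbracket\Delta\rrbracket_C*f.\tag{1}$$

*Then:*

- **(a)** *There is a $P'$ with $\Gamma\vdash\{P'\}\,C'\,\{Q\}$ and $s',H'\models P'*\llbracket\Delta\rrbracket_{C'}*f$.*
- **(b)** *If $\Gamma$ binds $\mathcal G$ or $C$ has the form $\mathtt{lock}\ \mathcal G\ \{D\}$, then $\sigma(H')=\sigma(H)$ or $\mathit{Next}(\sigma(H),\sigma(H'))$.*
- **(c)** *If $C$ has the form $\mathtt{Init}\{D\}$, then $\mathit{Init}(\sigma(H))$.*

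*Proof.* We use an outer induction on the nesting depth of `Next` blocks in $C$ and an inner induction on the derivation. Only the atomic step needs the outer one. We write $P_0,P_1,P_2$ for the preconditions of premises, and $P_0',P_1',P_2'$ for the assertions that the induction hypothesis returns for them.

**Structural rules.** We apply the induction hypothesis with the same $\Gamma$, $\Delta$, $C$, $H$, and $H'$, which gives (b) and (c). For (a), we apply the same rule to the result unless stated otherwise. Its side conditions persist by (O1).

- *(Cons).* Take $P'=P_0'$.
- *(Disj).* For some $i$, (1) holds with $P_i$ in place of $P$. Take $P'=P_i'$ and use (Cons).
- *(Frame).* Let $g$ be the part of $H$ that satisfies $R$ in (1). Use the induction hypothesis with $g\oplus f$ in place of $f$. By (O1), $s',g\models R$. Take $P'=P_0'*R$.
- *(Ex).* Since $x\notin\mathrm{FV}(\Gamma)$, there is a $v$ such that (1) holds for $P_0$ and the stack $s[x:=v]$. Use the induction hypothesis on the step given by (O2), and take $P'=\exists x.\,P_0'$.
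- *(Conj).* For $i=1,2$ we get $H'=h_i\oplus r_i\oplus f$ with $s',h_i\models P_i'$ and $s',r_i\models\llbracket\Delta\rrbracket_{C'}$. Precision gives $r_1=r_2$, and cancellation gives $h_1=h_2$. Take $P'=P_1'\wedge P_2'$.

In all other cases, the last rule is the one for the outermost construct of $C$. We go through the four kinds of step and leave `with` and `within` to the end.

**Primitive steps.** Write $H=h\oplus r\oplus f$ with $s,h\models P$ and $s,r\models\llbracket\Delta\rrbracket$. A cell that is written, printed to, or freed has permission $1$ in $h$, so it is absent from $r\oplus f$. A newly allocated cell is absent from $H$. A read returns the value recorded in $h$.

Hence $H'=h'\oplus r\oplus f$, where $h'$ results from the same operation on $h$. Each axiom's postcondition describes this result, so $s',h'\models Q$. No variable of $\Gamma$ is assigned, so $s',r\models\llbracket\Delta\rrbracket$. Take $P'=Q$ and use (Skip).

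If $\Gamma$ binds $\mathcal G$, then so does $\Delta$. By Assumption 1, $r$ then contains all ghost addresses, and $\sigma(H)=\sigma(r)=\sigma(H')$.

**Atomic steps.** Here $C=\mathtt{Next}\{D\}$, $\Gamma=(\Gamma_0,\mathcal G:G)$, and $\Delta=(\Delta_0,\mathcal G:G)$. By (1) and Assumption 1, $\sigma(H)$ contains no $\bot$. Put $t=s[\vec o:=\sigma(H)]$ and $t'=s'[\vec o:=\sigma(H)]$. As $\vec o$ is fresh, (1) and (O2) give

$$t,H\models(\mathit{state}(\vec o)\wedge G)*P*\llbracket\Delta_0\rrbracket*f\qquad\text{and}\qquad(D,t,H)\to^*(\mathtt{skip},t',H').$$

By (C3), no command in this run holds a lock bound in $\Gamma_0$. So $\Delta_0\subseteq\Gamma_0$ covers each of its steps, and the shared assertion is $\llbracket\Delta_0\rrbracket$ throughout. All these commands are well-formed and have smaller depth than $C$. Starting from the premise of (Next), apply the outer induction hypothesis to each step, and then apply Lemma 1. This yields

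$$t',H'\models G\langle\mathit{Next}(\vec o,\cdot)\rangle*Q*\llbracket\Delta_0\rrbracket*f.$$

Since $t'(\vec o)=\sigma(H)$, we get $\mathit{Next}(\sigma(H),\sigma(H'))$, which is (b). Since $\vec o$ is fresh, we also get $s',H'\models Q*\llbracket\Delta\rrbracket*f$. Take $P'=Q$ and use (Skip).

**Administrative steps.** The state is unchanged, so (b) holds. Neither $C$ nor $C'$ holds a lock, so it suffices that the part of $H$ satisfying $P$ also satisfies $P'$.

- For a conditional, take $P'=P\wedge E$ or $P'=P\wedge\neg E$ and use the matching premise.
- For a loop, take $P'=P$. Derive the first branch by (Seq) from the premise and the conclusion of (While). Derive the second by (Skip), and join the two by (Cond).
- For $\mathtt{skip};D$, let $P'$ be the intermediate assertion of (Seq). Use Lemma 1 and the second premise.
- For $\mathtt{skip}\parallel\mathtt{skip}$ and $\mathtt{lock}\ L\ \{\mathtt{skip}\}$, take $P'=Q$. Use Lemma 1 on the premises, and (Skip).
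- For $\mathtt{Init}\{D\}$, we have $P=G\langle\mathit{Init}\rangle*P_0$, which gives (c). Take $P'=G*P_0$, apply (Lock⁺) to the premise, and remove $\mathtt{emp}$ by (Cons).

**Context steps.** A subcommand $D$ steps to $D'$, and we apply the induction hypothesis to the premise for $D$. Whenever the condition of (b) holds for $C$, the environment of that premise binds $\mathcal G$. So (b) is inherited.

- *(Seq).* The commands $C$ and $D$ hold the same locks, as do $C'$ and $D'$. Take $P'=P_0'$ and apply (Seq).

- *(Lock⁺).* Here (1) reads $s,H\models P_0*\llbracket\Delta,B\rrbracket_D*f$, and $(\Delta,B)\subseteq(\Gamma,B)$ covers the step of $D$. Take $P'=\llbracket B\rrbracket_{D'}*P_0'$ and apply (Lock⁺).

- *(Par).* By symmetry, let $C=D\parallel C_2$. Obtain $\Delta_1$ from $\Delta$ by deleting the bindings of the locks held by $C_2$. Then $\llbracket\Delta\rrbracket_C=\llbracket\Delta_1\rrbracket_D$ and $\llbracket\Delta\rrbracket_{C'}=\llbracket\Delta_1\rrbracket_{D'}$. The deleted locks are ordinary. Well-formedness ensures that $D$ holds none of them, and the condition on parallel steps ensures the same for $D'$. So $\Delta_1$ covers the step of $D$.

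  Let $g$ be the part of $H$ that satisfies $P_2$ in (1), and use the induction hypothesis with $\Delta_1$ and $g\oplus f$. By (O1), $s',g\models P_2$. Let $\vec z$ list $\mathrm{Mod}(C_2)$. These variables are not free in $\Gamma$, $D'$, or $Q_1$, so (Ex) gives $\Gamma\vdash\{\exists\vec z.\,P_1'\}\,D'\,\{Q_1\}$. The side conditions of (Par) now hold again. Apply it with $P'=(\exists\vec z.\,P_1')*P_2$.

**Critical regions.** The last rule is (With) or (Within), with body $D$ and $\Gamma=(\Gamma_0,L:R)$. Let $B$ consist of the bindings of $L$ in $\Gamma_0$. One of $C$ and $C'$ holds $L$, so $\Delta=(\Delta_0,L:R)$ with $B\subseteq\Delta_0\subseteq\Gamma_0$. Separating the bindings of $L$ from the others gives, for every command $X$,

$$\llbracket\Delta_0\rrbracket_X\iff\llbracket B\rrbracket_X*\llbracket\Delta\rrbracket_{\mathtt{within}\ L\ \{X\}}.\tag{2}$$

- *Entering the region.* Neither $C$ nor $D$ holds a lock, so (1) reads $s,H\models P*R*\llbracket\Delta_0\rrbracket_D*f$. The guard $E$ is true. Take $P'=((P*R)\wedge E)*\llbracket B\rrbracket_D$, and use (2) and (Within).
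- *A step from $D$ to $D'$.* By (2), condition (1) reads $s,H\models P_0*\llbracket\Delta_0\rrbracket_D*f$, and $\Delta_0\subseteq\Gamma_0$ covers the step of $D$. Apply the induction hypothesis. Take $P'=P_0'*\llbracket B\rrbracket_{D'}$, and use (2) and (Within).
- *Leaving the region.* Here $D=\mathtt{skip}$, so by (2), condition (1) reads $s,H\models P_0*\llbracket\Delta_0\rrbracket*f$. By Lemma 1, $P_0$ entails $Q*R$. Hence $s,H\models Q*\llbracket\Delta\rrbracket*f$. Take $P'=Q$ and use (Skip).

Entering and leaving do not change the heap, so (b) holds for them. A step of $D$ inherits (b), because $\Gamma_0$ binds $\mathcal G$ whenever $\Gamma$ does. ∎

### 4.4 Soundness

**Theorem 1 (Soundness).** *Let $\mathit{ATS}$ be stutter-invariant, and consider the logic of Sec. 3.5, with Assumption 1 and corrections (C1)–(C5). For every continuously initialized program $C$,*

$$\Gamma\vdash\{P\}\,C\,\{Q\}\quad\text{implies}\quad\mathrm{Traces}(\mathbf I(C,P,\Gamma))\subseteq\mathrm{Traces}(\mathit{ATS}).$$

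*Proof.* Take a finite execution starting in $\mathbf I(C,P,\Gamma)$. A final `abort` contributes nothing to the trace, so we drop it. Write the remaining configurations as $(D_i,s_i,H_i)$. The first satisfies (1) with $\Delta=\Gamma$ and some $f$, and $\Gamma$ covers every step. By (O1) and Lemma 2(a), the lemma applies to each step in turn.

Let $C=C_1;\mathtt{Init}\{C_2\}$. The execution runs through an initial segment of the following four phases:

1. commands $D;\mathtt{Init}\{C_2\}$,
2. the command $\mathtt{Init}\{C_2\}$,
3. commands $\mathtt{lock}\ \mathcal G\ \{D\}$,
4. the command `skip`.

Since $C$ is a program and $C_1$ contains no `Init`, the initialized configurations are exactly those of the third phase. If there are none, the trace is empty and we are done. Otherwise let their indices be $m,\dots,n$.

We have $D_{m-1}=\mathtt{Init}\{C_2\}$ and $H_m=H_{m-1}$, so Lemma 2(c) gives $\mathit{Init}(\sigma(H_m))$. For $i=m,\dots,n-1$ in turn, Lemma 2(b) and stutter invariance give $\mathit{Next}(\sigma(H_i),\sigma(H_{i+1}))$. Thus $\sigma(H_m)\dots\sigma(H_n)$ is a path of $\mathit{ATS}$, and its first components form the trace of the execution. ∎

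## 5 Evaluation

The table compares the ingredients of the two proofs.

| | Proof in [4] | This proof |
|---|---|---|
| Imported results | soundness of CSL and two further lemmas of [13] | none |
| Semantics of triples | step-indexed predicate and two notions of validity (Defs. 6–8) | none |
| Auxiliary proof rules | none | (Lock⁺) and (Within) |
| Inductions over the whole proof system | three (Lemma 1, Thm. 2, Lemma 3) | one (Lemma 2) |
| Reasoning about faults and races | required | none |

*Discussion.* The saving has three sources. First, the proof rules already say how to rebuild a triple after a step, so nothing has to be proved about a safety predicate. Even the independence of a thread from its sibling's variables is an application of (Ex). Second, clause (b) treats a command under $\mathcal G:G$ and the block $\mathtt{lock}\ \mathcal G$ together, so the ghost lock needs no induction of its own. Third, for $\Delta=\Gamma$, condition (1) is already the global invariant of an execution.

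The semantic proof also aims at freedom from faults and data races. That property is not part of the trace inclusion theorem, and we do not prove it.

## 6 Related Work

The logic, the ghost lock, and the trace inclusion theorem are due to Bílý, Matheja, and Müller [4]. So is the observation that the lock's fractional ownership forces all steps outside `Next` to stutter. The function $\sigma$ is a refinement mapping in the sense of Abadi and Lamport [1]. Later work brings ghost locks to Rust and adds guards and liveness [3]. Trillium [12] establishes refinement in a different, higher-order logic built on Iris. We know of no other proof of the theorem of [4].

Brookes [6] first proved O'Hearn's CSL [10] sound, using a trace semantics. Vafeiadis [13] gave the operational proof that [4] extends. From it we take the quantification over a frame heap $f$ and the use of precision in the case (Conj). Gotsman, Berdine, and Cook [9] also show that precision is needed only for that rule. Soares, Ravara, and Melo de Sousa [11] extend the operational proof to variables shared through locks, which (C1) excludes. Our counterexample for (C1) adapts the one that Wehrman and Berdine found for the original CSL (see [7, 11]).

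Proving soundness by preservation goes back to Wright and Felleisen [14]. Balabonski, Pottier, and Protzenko [2] use it for Mezzo, whose type system is based on CSL. The closest precedent for our argument is Chlipala's textbook proof [8] for a CSL with a fixed set of locks, whose preservation lemma has the shape of Lemma 2(a). We claim no novelty for that method. Our contribution is to carry it through for the logic of [4], with its scoped locks, mutable variables, and atomic blocks, and to obtain refinement from clauses (b) and (c) of the same induction.

## 7 Conclusion

With corrections (C1)–(C5), trace inclusion for the refinement logic of [4] follows from the preservation of derivability. The argument needs two rules for running commands and one main lemma, and it relies on no earlier soundness result.

## A Why Corrections Are Needed

The proof of Theorem 1 does not use this appendix.

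Take the model whose output is initially empty and whose transitions append $0$ or stutter. Suppose that $\Gamma\vdash\{P\}\,D\,\{t=0\}$ is derivable, although $D$ can terminate with $t=1$ from an initial configuration without touching $a_1$. With $G=a_1\mapsto\_$, the program

$$D;\mathtt{Init}\{\mathtt{Next}\{\mathtt{print}(t)\}\}$$

then has a derivation from $P*a_1\mapsto[\,]$, and it can print $1$. This violates trace inclusion. We give such a $D$ for each correction except (C3), where we give the program directly. Below, $p$ is a constant non-ghost address, and we omit `when true`.

**(C1)** Let $\Gamma=(L:p\mapsto z)$ and

$$D_1=\mathtt{with}\ L\ \{t:=[p]\};\ \mathtt{with}\ L\ \{u:=[p]\},\qquad D_2=\mathtt{with}\ L\ \{[p]:=z+1;\ z:=z+1\}.$$

We can derive $\{\mathtt{emp}\}\,D_1\,\{t=u\}$ through the intermediate assertion $t=z$, and also $\{\mathtt{emp}\}\,D_2\,\{\mathtt{emp}\}$. Without $\Gamma$ in its side condition, (Par) applies and leads to

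$$\{\mathtt{emp}\}\ (D_1\parallel D_2);\ t:=u-t\ \{t=0\}.$$

Running $D_2$ between the two regions of $D_1$ gives $t=1$.

**(C2)** If $x$ may occur in $Q$, then (Ex) turns $\{t=0\}\,\mathtt{skip}\,\{t=0\}$ into $\{\mathtt{true}\}\,\mathtt{skip}\,\{t=0\}$.

If $x$ may occur in $\Gamma$, take $\Gamma=(L:p\mapsto z)$. Then (Ex) removes the condition $z=0$ from the derivable triple $\{z=0\wedge\mathtt{emp}\}\ \mathtt{with}\ L\ \{t:=[p]\}\ \{t=0\}$. Starting with $z=1$ gives $t=1$.

**(C3)** Let $\Gamma=(L:p\mapsto0)$. If the body of the `Next` block counts as atomic, then

$$\mathtt{skip};\ \mathtt{Init}\{\ \mathtt{with}\ L\ \{[p]:=1;[p]:=0\}\ \parallel\ \mathtt{Next}\{\mathtt{with}\ L\ \{t:=[p]\};\ \mathtt{print}(t)\}\ \}$$

has a derivation from $a_1\mapsto[\,]$. The right branch takes a single step and holds no lock afterwards. It may therefore run between the two writes and print $1$.

**(C4)** If heaps may store permission $0$, then $p\mapsto0$ entails $p\mapsto0*p\overset{0}{\mapsto}0$. Framing the second conjunct around $[p]:=1$ gives an unsatisfiable postcondition, and hence $\{p\mapsto0\}\,[p]:=1\,\{t=0\}$.

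Likewise, suppose (Next) may use $\rho=1$ although $G$ owns exactly half of $a_1$. Its premise then has an unsatisfiable precondition, so $\mathtt{Next}\{\mathtt{print}(1)\}$ has a derivation.

**(C5)** If $\mathrm{FV}(\Gamma)$ sees only the innermost binding of each lock, then

$$\{t=0\wedge\mathtt{emp}\}\ \mathtt{lock}\ L\ \{\mathtt{lock}\ L\ \{t:=1\}\}\ \{t=0\}$$

is derivable, with outer invariant $t=0\wedge\mathtt{emp}$ and inner invariant $\mathtt{emp}$.
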